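\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ran}{\operatorname{Ran}}

\title{A sharp optimality result for anisotropic self--similar textures\\ in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clausel and Vedel proved that the Hurst index of a planar operator scaling Gaussian field is the largest of its critical Besov exponents over normalized diagonalizable anisotropies. We compute the critical exponent in any dimension, for all anisotropies at once, and we find all the maximizers. The field need not be Gaussian. We assume that it is continuous, has stationary increments, no periods and locally bounded moments of all orders, and that its Hurst index is smaller than the real parts of the eigenvalues of its anisotropy. We also decide whether it belongs locally to any given anisotropic Besov space with logarithmic correction, for finite indices $p,q$ in general and for all indices in the Gaussian case. At this precision the optimal scale of spaces is unique.
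\end{abstract}

\section{Introduction and motivations}

Textures met in medical imaging, hydrology or the study of fractures are often invariant under dilations whose rate depends on the direction. The operator scaling fields of Bierm\'e, Meerschaert and Scheffler~\cite{BMS} model this invariance by a matrix $E_0$ and a Hurst index $H_0$. One way to recover these parameters is to measure the smoothness of a sample path in the Besov spaces attached to a trial matrix $E$, and then to maximize over $E$.

Clausel and Vedel justified this method for harmonizable Gaussian fields. They showed that, when $\Tr E=\Tr E_0$ and $p,q\ge1$, the critical exponent in the spaces $B^s_{p,q}(\R^d,E)$ is at most $H_0$, with equality at $E_0$, in two situations. In~\cite[Theorems 4.1 and 4.2]{CVa} the dimension is arbitrary and the exponent is computed, but $E$ must commute with $E_0$. In the strong optimality result~\cite[Theorem 1]{CVb} the matrices need not commute, but $d=2$, the matrix $E$ is diagonalizable, and only the upper bound is obtained. For the real diagonalizable part of $E_0$, Proposition 5.2 of~\cite{CVa} gives upper and lower bounds on the logarithmic correction at the critical exponent, which do not match.

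Other results concern H\"older regularity. Directional exponents are computed in~\cite{BMS} for Gaussian fields and in~\cite{BL} for harmonizable stable fields. Li, Wang and Xiao~\cite{LWX} found the exact uniform modulus of continuity of the Gaussian model, which corresponds to $E=E_0$ and $p=q=\infty$ below. In dimension one, the sharp Besov regularity of fractional Brownian motion goes back to~\cite{CKR}.

The aim of this paper is to remove the restrictions on $d$, $E$, $p$ and $q$, and to replace Gaussianity by a moment or H\"older condition. Theorem~\ref{th:1} gives a formula for the exponent and describes its maximizers. It holds outside one null set, so $E$ may be chosen after looking at the path, as happens when one maximizes. The maximizers may define different spaces. Theorem~\ref{th:2} separates them by giving the exact logarithmic correction.

Section~\ref{s:model} presents the fields and Section~\ref{s:besov} the function spaces. The results are stated in Section~\ref{s:main} and proved in Sections~\ref{s:p1} and~\ref{s:p2}.

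Throughout, $\cE^+$ is the set of real $d\times d$ matrices whose eigenvalues have positive real parts, $\lambda_{\min}(E)$ is the least of these real parts, and $\cE^+_d=\{E\in\cE^+:\Tr E=d\}$. We write $E^*$ for the transpose, $r^E=\exp(E\log r)$ and $\Delta_hf=f(\cdot+h)-f$. The relation $A\asymp B$ means that $A/B$ stays between two positive constants. In statements about one sample path, constants may depend on the path.

\section{Presentation of the models}\label{s:model}

We first recall polar coordinates (see~\cite{BMS}). For $E\in\cE^+$, put $|x|_E^2=\int_0^\infty|e^{-tE}x|^2dt$ and let $K_E$ be the closed unit ball of this norm. For $x\ne0$ there is a unique $r=\tau_E(x)>0$ with $|r^{-E}x|_E=1$. With $\tau_E(0)=0$, the function $\tau_E$ is continuous, $\tau_E(r^Ex)=r\tau_E(x)$, and $\{\tau_E\le r\}$ is the ellipsoid $r^EK_E$. If $0<\lambda<\lambda_{\min}(E)$, then
\begin{equation}\label{e:norm}
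\|r^E\|\le Cr^\lambda\quad(r\le1),\qquad |h|\le C\tau_E(h)^\lambda\quad(h\in K_E).
\end{equation}
Likewise $\tau_E(h)\le C|h|^{1/\Lambda}$ on $K_E$ when $\Lambda$ is large enough.

Fix $E_0\in\cE_d^+$ and $0<H_0<\lambda_{\min}(E_0)$, and write $\tau_0=\tau_{E_0}$. We study real random fields $X$ on $\R^d$ with continuous paths such that:
\begin{itemize}
\item[(H1)] $X(\cdot+y)-X(y)$ has the law of $X$ for every $y\in\R^d$;
\item[(H2)] $X(r^{E_0}\cdot)$ has the law of $r^{H_0}X$ for every $r>0$;
\item[(H3)] almost surely $X$ has no period, that is, no $h\neq0$ satisfies $\Delta_hX\equiv0$.
\end{itemize}
Lower bounds on smoothness will use one of the following conditions, where $1\le r<\infty$:
\begin{itemize}
\item[(M$_r$)] $\sup_{|x|\le1}\EE|X(x)|^r<\infty$;
\item[(C)] almost surely, $\|\Delta_hX\|_{L^\infty(U)}=O(\tau_0(h)^{H})$ as $h\to0$, for every ball $U$ and every $H<H_0$.
\end{itemize}

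\begin{example}\label{ex:gauss}
A continuous centered Gaussian field with (H1), (H2) and $\EE X(h)^2>0$ for $h\ne0$ satisfies every (M$_r$). It also satisfies (H3), as we check in Remark~\ref{r:H3}. Its spectral measure may be singular. The model of~\cite{CVa,CVb} is the case $\alpha=2$ of the harmonizable fields of~\cite{BMS},
\begin{equation}\label{e:harm}
X(x)=\mathrm{Re}\int_{\R^d}(e^{i\langle x,\xi\rangle}-1)\,\rho(\xi)^{-H_0-d/\alpha}\,W_\alpha(d\xi).
\end{equation}
Here $W_\alpha$ is a complex isotropic $\alpha$--stable random measure with Lebesgue control measure, and $\rho$ is continuous, positive off the origin, with $\rho(r^{E_0^*}\xi)=r\rho(\xi)$.
\end{example}

\begin{example}\label{ex:stable}
For $0<\alpha<2$, the field~\eqref{e:harm} satisfies (H1) and (H2) by~\cite{BMS}, and it has a version satisfying (C) by~\cite[Theorem 5.1]{BL}. This version is locally $\delta$--H\"older for some nonrandom $\delta>0$. To check (H3), take $n>d/\delta$ distinct points $x_l$ and a compact set $K\not\ni0$. The vector $Y(h)=(\Delta_hX(x_l))_{l\le n}$ has characteristic function
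\[
u\mapsto\exp\Big(-c\int\Big|\sum_lu_le^{i\langle x_l,\xi\rangle}\Big|^\alpha\,|e^{i\langle h,\xi\rangle}-1|^\alpha\rho(\xi)^{-\alpha H_0-d}\,d\xi\Big).
\]
The integral is positive and lower semicontinuous in $(u,h)\in\{|u|=1\}\times K$, so it is at least $c'|u|^\alpha$. Hence the densities of $Y(h)$, $h\in K$, are uniformly bounded. Take an $\varepsilon$--net of $K$ with $O(\varepsilon^{-d})$ points. If $Y$ vanishes in $K$ and has H\"older constant at most $M$ there, then $|Y|\le M\varepsilon^\delta$ at a point of the net. This has probability $O(\varepsilon^{n\delta-d})$, which tends to $0$. Thus (H3) holds.
\end{example}

\begin{example}\label{ex:sum}
Let $Z_1,\dots,Z_d$ be independent continuous self--similar processes with stationary increments, with indices $H_l\in(0,1)$ and $\PP(Z_l(1)=0)=0$. Then $X(x)=\sum_lZ_l(x_l)$ satisfies (H1) and (H2), where $H_0$ is the harmonic mean of the $H_l$ and $E_0=\mathrm{diag}(H_0/H_l)$. A period $h$ with $h_l\neq0$ makes $\Delta_{h_l}Z_l$ constant. Then $Z_l(t)=ct+O(1)$, and $|Z_l(t)|/t^{H_l}$ tends to $0$ or $\infty$ as $t\to\infty$. Since this ratio has the law of $|Z_l(1)|$, (H3) holds. Rosenblatt processes give non--Gaussian examples satisfying every (M$_r$).
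\end{example}

\section{Anisotropic notions of smoothness}\label{s:besov}

As $E\in\cE^+$ may have no basis of eigenvectors, we use the Fourier definition of Besov spaces~\cite{Bow,CVa}. Choose $\psi_0$ with $\widehat\psi_0$ smooth, equal to $1$ on $\{\tau_{E^*}\le1\}$ and to $0$ on $\{\tau_{E^*}\ge2\}$. Put $\widehat\psi=\widehat\psi_0-\widehat\psi_0(2^{E^*}\cdot)$ and $\widehat\psi_j=\widehat\psi(2^{-jE^*}\cdot)$ for $j\ge1$.

\begin{definition}
Let $0<p,q\le\infty$ and $s,\beta\in\R$. A tempered distribution $f$ belongs to $B^s_{p,q,|\log|^\beta}(E)$ if
\[
\big(2^{js}(1+j)^{-\beta}\|\psi_j*f\|_{L^p(\R^d)}\big)_{j\ge0}\in\ell^q.
\]
When $\beta=0$ we write $B^s_{p,q}(E)$. A continuous function $f$ belongs to the corresponding local space if $\varphi f$ belongs to the global one for every $\varphi\in\mathcal D(\R^d)$. Its critical exponent is
\[
\alpha_{f,loc}(E,p,q)=\sup\{s:\ f\in B^s_{p,q,loc}(E)\}.
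\]
\end{definition}

Directly from the definition,
\begin{equation}\label{e:mono}
B^s_{p,q,|\log|^\beta}(E)\subset B^{s'}_{p,q',|\log|^{\beta'}}(E)\qquad\text{for $s>s'$ and any $q,q',\beta,\beta'$.}
\end{equation}

\begin{remark}\label{r:dir}
Let $E$ be diagonalizable over $\R$, with $Ee_l=\lambda_le_l$, and let $p,q\ge1$, $s>0$. Then $B^s_{p,q}(E)$ consists of the $L^p$ functions that have Besov smoothness $s/\lambda_l$ along each $e_l$ in the sense of finite differences~\cite[Theorem 5.8]{T06}. This is the definition used in~\cite{CVb}.
\end{remark}

We shall use three classical inequalities~\cite[Sections 1.4.1 and 1.5.1]{T83}. If $0<p\le\infty$, the spectrum of $g$ lies in a fixed compact set, $h$ stays bounded and $\Phi$ is a fixed Schwartz function, then
\begin{equation}\label{e:band}
\|\Delta_hg\|_p\le C|h|\,\|g\|_p,\qquad\|g\|_\infty\le C\|g\|_p,\qquad\|\Phi*g\|_p\le C\|g\|_p .
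\end{equation}
The first one is Peetre's maximal inequality applied to $\nabla g$, followed by Bernstein's inequality.

\section{Statement of the main results}\label{s:main}

Write the real Jordan decomposition of $E\in\cE^+$ as $E=D+S+N$. The three terms commute, $D$ is diagonalizable over $\R$, $S$ is semisimple with imaginary eigenvalues, and $N$ is nilpotent. Let $D=\sum_bbP_b$ be the spectral decomposition of $D$, and put
\[
V_t(E)=\bigoplus_{b\le t}\Ran P_b\qquad(t\ge0).
\]
Similarly $E_0=D_0+S_0+N_0$ and $D_0=\sum_aaP^0_a$. The spaces $V_t(E_0)$ are those which govern directional regularity in~\cite[Theorem 5.4]{BMS}. Define
\[
\gamma=\gamma(E)=\min\{b/a:\ P_a^0P_b\ne0\}.
\]

\begin{theorem}\label{th:1}
Assume (H1)--(H3). Then the following holds almost surely, simultaneously for all $E\in\cE^+$ and $p,q\in(0,\infty]$.
\begin{enumerate}
\item One has $\alpha_{X,loc}(E,p,q)\le H_0\gamma(E)$.
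\item Suppose that (M$_r$) holds for some $r\ge p$, or that (M$_r$) holds for all $r$, or that (C) holds. Then
\[
\alpha_{X,loc}(E,p,q)=H_0\gamma(E).
\]
Consequently
\[
\max_{E\in\cE_d^+}\alpha_{X,loc}(E,p,q)=\alpha_{X,loc}(E_0,p,q)=H_0,
\]
and $E\in\cE^+_d$ attains the maximum if and only if $V_t(E)=V_t(E_0)$ for all $t$.
\end{enumerate}
\end{theorem}

This contains~\cite[Theorem 1]{CVb} and~\cite[Theorems 4.1 and 4.2]{CVa}. It applies to all the fields~\eqref{e:harm}, for $0<\alpha\le2$.

\begin{remark}
Let $d=2$ and $E\in\cE_2^+$. Suppose that $E_0$ has real eigenvalues $\lambda^0_1<\lambda^0_2$ and $E$ has real eigenvalues $\lambda_1<\lambda_2$, with eigenvectors $e_l^0$ and $e_l$. Then
\[
\gamma(E)=\min(\lambda_1/\lambda_1^0,\lambda_2/\lambda_2^0)\quad\text{if }e_1\in\R e_1^0,\qquad
\gamma(E)=\lambda_1/\lambda_2^0\quad\text{otherwise.}
\]
So the exponent does not depend on $e_2$, while any error on the direction of $e_1$ makes it smaller than the isotropic exponent $H_0/\lambda_2^0$.
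\end{remark}

\begin{remark}
Neither (H3) nor the extra assumption in part 2 can be omitted. In both examples we take $p=q=\infty$ and use Remark~\ref{r:dir}.

First let $d\ge2$ and $X(x)=B(\langle x,e\rangle)$, where $B$ is a Brownian motion and $e$ is an independent uniform unit vector. Here $E_0=I$, $H_0=1/2$, and only (H3) fails. Each fixed diagonalizable $E\in\cE_d^+$ almost surely gives the exponent $\lambda_{\min}(E)/2\le1/2$. Yet the matrix with eigenvalue $\lambda\in(1,d)$ on $e$ and $(d-\lambda)/(d-1)$ on $e^\perp$ gives $\lambda/2>1/2$. Thus a bound for each fixed $E$ does not imply a bound for the supremum.

Next, in Example~\ref{ex:sum} with $d=2$, let $Z_1$ be a linear fractional $\alpha$--stable motion, $1<\alpha<2$, and $Z_2$ a fractional Brownian motion, both of index $H_0\in(1/\alpha,1)$. The uniform H\"older exponent of $Z_1$ is $H_0-1/\alpha$~\cite{Tak}. So $\mathrm{diag}(\lambda,2-\lambda)$ gives the exponent $\min(\lambda(H_0-1/\alpha),(2-\lambda)H_0)$, which is not maximal at $E_0=I$.
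\end{remark}

The behaviour at the critical exponent depends on two more indices. Let $L$ be the nilpotent operator on matrices defined by $L(A)=\gamma N_0A-AN$. Call a pair $(a,b)$ \emph{critical} if $P^0_aP_b\neq0$ and $b=\gamma a$. For such a pair, let $k_a$ be the largest $k\ge0$ with $L^k(P_a^0P_b)\ne0$. If $k_a\ge1$, let $m_a$ be the largest $m\ge0$ with $N_0^mL^{k_a}(P_a^0P_b)\ne0$. If $k_a=0$, put $m_a=0$. Define
\[
(\kappa,\nu)=\max_{(a,b)\text{ critical}}\ (k_a/a,\ m_a/a)\qquad\text{in the lexicographic order.}
\]
Finally put $\delta_p=0$ for $p<\infty$ and $\delta_\infty=1/2$.

\begin{theorem}\label{th:2}
Assume (H1)--(H3) and (M$_r$) for all $r$. Almost surely, for all $E\in\cE^+$, $p,q\in(0,\infty)$, $s,\beta\in\R$ and $\varphi\in\mathcal D(\R^d)\setminus\{0\}$,
\begin{equation}\label{e:crit}
\varphi X\in B^s_{p,q,|\log|^\beta}(E)\iff
\Big(2^{j(s-H_0\gamma)}\,j^{H_0\kappa+\delta_p-\beta}\,(\log j)^{H_0\nu}\Big)_{j\ge2}\in\ell^q .
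\end{equation}
If $X$ is centered Gaussian, the same holds for all $p,q\in(0,\infty]$.
\end{theorem}

At $s=H_0\gamma$ the condition is $\beta>H_0\kappa+\delta_p+1/q$, with equality allowed exactly when $q=\infty$ and $\nu=0$. Here are three cases, all with $\gamma=1$.
\begin{itemize}
\item For $E=E_0$, one has $\kappa=\nu=0$.
\item For $E=D_0$, one has $\nu=0$ and $\kappa=\max_a(\ell_a-1)/a$, where $\ell_a$ is the order of nilpotency of $N_0$ on $\Ran P_a^0$. This closes the gap in~\cite[Proposition 5.2]{CVa}.
\item Let $J$ be the nilpotent Jordan block of size $4$, $E_0=I+J$ and $E=I+J-J^2$. Then $L(I)=J^2$ and $\kappa=\nu=1$, so the factor $\log j$ does occur.
\end{itemize}

\begin{corollary}\label{c:1}
Assume (H1)--(H3) and (M$_r$) for all $r$. Almost surely, for all $E\in\cE_d^+$ and $p,q\in(0,\infty)$, the following are equivalent:
\begin{enumerate}
\item[(i)] $X\in B^{H_0}_{p,q,|\log|^\beta,loc}(E)$ for every $\beta>1/q$;
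\item[(ii)] for all $t>0$, $V_t(E)=V_t(E_0)$ and $(N-N_0)V_t(E_0)\subset\bigcup_{u<t}V_u(E_0)$;
\item[(iii)] $E$ and $E_0$ define the same Besov spaces, for all values of the four indices.
\end{enumerate}
If $X$ is centered Gaussian, they are also equivalent to $X\in B^{H_0}_{p,\infty,loc}(E)$.
\end{corollary}

Thus one sample path determines the Besov scale of $E_0$, as the only optimal scale. When $N_0\neq0$, no diagonalizable matrix is optimal in this sense. The matrices that define a given scale were classified by Cheshmavar and F\"uhr~\cite{CF}, so the new point in the corollary is the equivalence with the path property (i).

\section{Proof of Theorem~\ref{th:1}}\label{s:p1}

From now on $H=H_0$. All our probabilistic estimates concern the increments of $X$ and do not involve $E$. This is why one null set suffices.

\subsection{Comparison of two anisotropies}

\begin{lemma}\label{l:gamma}
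For $E\in\cE^+$ one has $0<H\gamma<\lambda_{\min}(E)$. For $E\in\cE_d^+$ one has $\gamma\le1$, with equality if and only if $V_t(E)=V_t(E_0)$ for all $t$.
\end{lemma}

\begin{proof}
For $b=\lambda_{\min}(E)$ there is an $a$ with $P_a^0P_b\ne0$, so $\gamma\le b/a<b/H$.

For $g>0$, the inequality $\gamma\ge g$ says that $\Ran P_b\subset V_{b/g}(E_0)$ for every $b$. Equivalently, $V_{gt}(E)\subset V_t(E_0)$ for every $t$. Hence
\[
\Tr E=\gamma\int_0^\infty\operatorname{codim}V_{\gamma t}(E)\,dt\ \ge\ \gamma\int_0^\infty\operatorname{codim}V_t(E_0)\,dt=\gamma d .
\]
If $\Tr E=d$, this gives $\gamma\le1$. If moreover $\gamma=1$, then $V_t(E)=V_t(E_0)$ for almost every $t$, and so for every $t$ by right continuity. Conversely these equalities give $\gamma\ge1$.
\end{proof}

Put $\omega_j=\max\{\tau_0(h):\tau_E(h)\le2^{-j}\}$. As in~\cite[Section 4]{CF}, we compare the two gauges through products of powers of the two matrices. Here we need their exact growth.

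\begin{lemma}\label{l:omega}
For $j\ge2$, one has $\omega_j\asymp2^{-\gamma j}j^\kappa(\log j)^\nu$.
\end{lemma}

\begin{proof}
For large $t$ put $v=\kappa\log t+\nu\log\log t$, $u=\gamma t-v$ and $M_t=e^{uE_0}e^{-tE}$. By homogeneity,
\[
\max\{\tau_0(h):\tau_E(h)\le e^{-t}\}=e^{-u}\max_{x\in K_E}\tau_0(M_tx).
\]
The last maximum is a continuous positive function of the nonzero matrix $M_t$. Taking $t=j\log2$, it therefore suffices to prove
\begin{equation}\label{e:M}
\|M_t\|\asymp1\qquad(t\to\infty).
\end{equation}
Now $\|M_t\|\asymp\max_{a,b}\|P_a^0M_tP_b\|$, and
\[
P_a^0M_tP_b=e^{ua-tb}\,e^{uS_0}e^{uN_0}P_a^0P_b\,e^{-tN}e^{-tS}.
\]
This vanishes if $P_a^0P_b=0$. Otherwise, since the groups generated by $S_0$ and $S$ are bounded,
\[
\|P_a^0M_tP_b\|\asymp e^{(\gamma a-b)t}\,e^{-av}\,\big\|e^{-vN_0}\,e^{tL}(P_a^0P_b)\big\| .
\]
The last matrix is a polynomial in $(t,v)$. There are three cases.

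If $b>\gamma a$, the block tends to $0$.

If $(a,b)$ is critical and $k_a\ge1$, then $\kappa>0$ and $v\asymp\log t$. The dominant monomial is $t^{k_a}v^{m_a}$, so the block has order $t^{k_a-a\kappa}(\log t)^{m_a-a\nu}$. This is bounded, and it equals $1$ for a pair that realizes $(\kappa,\nu)$.

If $(a,b)$ is critical and $k_a=0$, the block has order $e^{-av}\|e^{-vN_0}P_a^0P_b\|$. This tends to $0$ if $\kappa>0$. If $\kappa=0$, then $\nu=0$ and $v=0$, and it is a positive constant.

So all blocks are bounded and at least one is bounded below, which proves~\eqref{e:M}.
\end{proof}

\subsection{Besov spaces and increments}

Put $\Omega_j(f,p)=\sup\{\|\Delta_hf\|_p:\tau_E(h)\le2^{-j}\}$. The next lemma is a form of the classical characterization by differences. We include the proof in order to cover $p<1$ and every $E$.

\begin{lemma}\label{l:diff}
Let $f$ be continuous with compact support, $0<p,q\le\infty$, $0<s<\lambda_{\min}(E)$, $\beta\in\R$, and $w_j=2^{js}(1+j)^{-\beta}$.
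\begin{enumerate}
\item[(a)] If $(w_j\Omega_j(f,\max(p,1)))_j\in\ell^q$, then $f\in B^s_{p,q,|\log|^\beta}(E)$.
\item[(b)] If $f\in B^s_{p,q,|\log|^\beta}(E)$, then $(w_j\Omega_j(f,p))_j\in\ell^q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\lambda\in(s,\lambda_{\min}(E))$ and put $f_j=\psi_j*f$.

(a) The function $f_0$ is in the Schwartz class. For $j\ge1$, since $\int\psi=0$, we have $f_j=\int\psi(y)\Delta_{-2^{-jE}y}f\,dy$. Split the increment into $\lceil|y|_E\rceil$ equal steps. For $p\ge1$ this gives
\[
\|f_j\|_p\le\Omega_j(f,p)\int|\psi(y)|(1+|y|_E)\,dy .
\]
For $p<1$, choose $R$ with $\operatorname{supp}f\subset B(0,R)$. By~\eqref{e:norm}, for $|x|\ge2R$ and any $M$ we have $|f_j(x)|\le C_M2^{j\Tr E}(2^{j\lambda}|x|)^{-M}$. With H\"older's inequality on $B(0,2R)$, we get $\|f_j\|_p\le C\|f_j\|_1+C2^{-j(s+1)}$, and (a) follows.

(b) The partial sums of $\sum_kf_k$ are convolutions of $f$ with an approximate identity, so they converge uniformly to $f$. Let $\tau_E(h)\le2^{-j}$. For $k\le j$, the function $f_k(2^{-kE}\cdot)$ has its spectrum in a fixed compact set, and $|2^{kE}h|\le C2^{-(j-k)\lambda}$. So~\eqref{e:band} gives $\|\Delta_hf_k\|_p\le C2^{-(j-k)\lambda}\|f_k\|_p$. For $k>j$ we use $\|\Delta_hf_k\|_p\le C\|f_k\|_p$. With $\bar p=\min(p,1)$ and $0<\varepsilon<\min(s,\lambda-s)$, we obtain
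\[
(w_j\Omega_j(f,p))^{\bar p}\le C\sum_k2^{-\varepsilon\bar p|j-k|}(w_k\|f_k\|_p)^{\bar p}.
\]
Convolution with an exponentially decreasing sequence preserves $\ell^{q/\bar p}$, which proves (b).
\end{proof}

To localize, let $\varphi\in\mathcal D(\R^d)\setminus\{0\}$. Choose a ball $U_1$ on which $|\varphi|$ is bounded below and a ball $U_2\supset\operatorname{supp}\varphi$. Since $\Delta_h(\varphi X)=\varphi\Delta_hX+X(\cdot+h)\Delta_h\varphi$, we have, for $0<p\le\infty$ and $|h|\le1$,
\begin{equation}\label{e:loc}
c\|\Delta_hX\|_{L^p(U_1)}-C|h|\le\|\Delta_h(\varphi X)\|_p\le C\|\Delta_hX\|_{L^p(U_2)}+C|h| .
\end{equation}
The error $|h|$ is $o(\tau_0(h)^H)$, by~\eqref{e:norm} and $H<\lambda_{\min}(E_0)$.

\subsection{Increments of the field}

The main step is a lower bound that holds in all directions at once, at many scales. It uses no moment or mixing assumption.

\begin{lemma}\label{l:low}
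Assume (H1)--(H3). Almost surely, for every ball $U$ and every $p\in(0,\infty]$, there are $c>0$ and a set $\mathcal G$ of positive integers with $\sum_{n\in\mathcal G}1/n=\infty$ such that
\[
\|\Delta_hX\|_{L^p(U)}\ge c\,2^{-nH}\qquad\text{whenever }n\in\mathcal G\text{ and }\tau_0(h)=2^{-n}.
\]
\end{lemma}

\begin{proof}
By inclusion and H\"older's inequality, countably many pairs $(U,p)$ with $p<\infty$ suffice. Fix one, and fix $\varepsilon>0$. Let $\Sigma=\{\tau_0=1\}$ and
\[
Z_R(y)=\min_{\Theta\in\Sigma}\int_{y+[-R,R]^d}|\Delta_\Theta X(x)|^p\,dx .
\]
The sets $\{\Theta\in\Sigma:\int_{[-R,R]^d}|\Delta_\Theta X|^p>0\}$ are open and increase with $R$. By (H3) they almost surely cover the compact set $\Sigma$, so $Z_R(0)>0$ for large $R$. We can thus choose nonrandom $R,z>0$ with $\PP(Z_R(0)<z)\le\varepsilon$. By (H1), the same bound holds for every $Z_R(y)$.

By (H2) and a change of variables,
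\[
T_n=2^{nHp}\min_{\tau_0(h)=2^{-n}}\int_U|\Delta_hX|^p
\quad\text{has the law of}\quad
2^{-nd}\min_{\Theta\in\Sigma}\int_{2^{nE_0}U}|\Delta_\Theta X|^p .
\]
Tile $\R^d$ by cubes $y+[-R,R]^d$. Their images under $2^{-nE_0}$ have diameters tending to $0$. So for large $n$, the set $2^{nE_0}U$ contains at least $\frac12\,2^{nd}|U|(2R)^{-d}$ of the cubes. By Markov's inequality, with probability at least $1-2\varepsilon$, at least half of those it contains satisfy $Z_R(y)\ge z$. Hence, for large $n$,
\[
\PP(T_n<z')\le2\varepsilon,\qquad\text{where }z'=\tfrac14z|U|(2R)^{-d}.
\]

Let $\mathcal G=\{n:T_n\ge z'\}$. For large $m$, Markov's inequality shows that $\mathcal G$ contains at least half of the integers in $(m,2m]$ with probability at least $1-4\varepsilon$. With at least the same probability this happens for infinitely many $m$. Each such interval contributes at least $1/4$ to $\sum_{n\in\mathcal G}1/n$, so the series diverges. As $\varepsilon$ is arbitrary, the lemma follows.
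\end{proof}

\begin{lemma}\label{l:up}
Assume (H1), (H2) and (M$_r$). Almost surely, for every ball $U$,
\[
\|\Delta_hX\|_{L^r(U)}=O\big(\tau_0(h)^H|\log\tau_0(h)|^{2/r}\big)\qquad(h\to0).
\]
\end{lemma}

\begin{proof}
It suffices to treat a fixed $U$. Let $K=2^{-nE_0}K_{E_0}$ and $U'=U+K_{E_0}$. For $h,k\in K$, we have $h-k\in2K$ and $\Delta_hX=\Delta_kX+(\Delta_{h-k}X)(\cdot+k)$. Averaging over $k\in K$ gives
\[
W_n:=\sup_{h\in K}\|\Delta_hX\|^r_{L^r(U)}\le\frac{2^r}{|K|}\int_{2K}\|\Delta_kX\|_{L^r(U')}^r\,dk .
\]
By (H1), (H2) and (M$_r$), $\EE W_n\le C\sup_{k\in2K}\EE|X(k)|^r\le C2^{-nHr}$. Hence $\sum_nn^{-2}2^{nHr}W_n$ is almost surely finite, and its terms are bounded.
\end{proof}

\subsection{End of the proof}

Fix a path for which Lemma~\ref{l:low} holds. Let $E\in\cE^+$, $\varphi\ne0$, $0<p\le\infty$ and $0<q<\infty$. We claim that
\begin{equation}\label{e:not}
\varphi X\notin B^{H\gamma}_{p,q,|\log|^\beta}(E)\qquad\text{for }\beta\le H\kappa+1/q .
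\end{equation}
Take the set $\mathcal G$ attached to $(U_1,p)$. For large $n\in\mathcal G$, let $j=j(n)$ be the largest integer with $\omega_j\ge2^{-n}$. By Lemma~\ref{l:omega}, $\omega_{j(n)}\asymp2^{-n}$ and $j(n)\asymp n$, and each value of $j$ comes from a bounded number of $n$. The ellipsoid $\{\tau_E\le2^{-j}\}$ is connected and contains $0$, so it contains a point $h$ with $\tau_0(h)=2^{-n}$. By~\eqref{e:loc} and Lemma~\ref{l:omega},
\[
\Omega_j(\varphi X,p)\ge c2^{-nH}\ge c'\omega_j^H\ge c''2^{-jH\gamma}j^{H\kappa}.
\]
So $\big(2^{jH\gamma}j^{-\beta}\Omega_j(\varphi X,p)\big)^q\ge c/n$ for $j=j(n)$, and the sum over $j$ diverges. Lemma~\ref{l:diff}(b), which applies by Lemma~\ref{l:gamma}, gives~\eqref{e:not}. Together with~\eqref{e:mono}, this proves part 1 for all $q\le\infty$.

Now assume (M$_r$) and let $p\le r$. Lemmas~\ref{l:up} and~\ref{l:omega}, H\"older's inequality and~\eqref{e:loc} give, almost surely for all $E$ and $\varphi$,
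\begin{equation}\label{e:yes}
\Omega_j(\varphi X,\max(p,1))\le C\,2^{-jH\gamma}j^{H\kappa+2/r}(\log j)^{H\nu}\qquad(j\ge2).
\end{equation}
By Lemma~\ref{l:diff}(a), $\alpha_{X,loc}(E,p,q)\ge H\gamma$.

If (M$_r$) holds for all $r$, this covers every finite $p$. After a dilation, \eqref{e:band} gives $\|\psi_j*f\|_\infty\le C2^{j\Tr E/r}\|\psi_j*f\|_r$. So $\alpha_{X,loc}(E,\infty,q)\ge H\gamma-\Tr E/r$, and we let $r\to\infty$ along the integers.

Under (C), we have $\Omega_j(\varphi X,\max(p,1))=O(\omega_j^{H'})$ for every $p$ and every $H'<H$, and Lemma~\ref{l:diff}(a) gives the same bound $H\gamma$.

The statements about the maximum follow from Lemma~\ref{l:gamma}.\qed

\section{Proof of Theorem~\ref{th:2} and of Corollary~\ref{c:1}}\label{s:p2}

By~\eqref{e:mono}, it suffices to prove~\eqref{e:crit} for $s=H\gamma$.

\subsection{Finite indices}

For $p,q<\infty$, the right side of~\eqref{e:crit} says that $\beta>H\kappa+1/q$. This condition is necessary by~\eqref{e:not}. If it holds, choose an integer $r\ge p$ with $2/r<\beta-H\kappa-1/q$. Then~\eqref{e:yes} and Lemma~\ref{l:diff}(a) show that it is sufficient.

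\subsection{The Gaussian case}

Let $X$ be a Gaussian field as in Example~\ref{ex:gauss}, and put $\sigma^2(h)=\EE X(h)^2$. Note that (H1) and (H3) force $\sigma(h)>0$ for $h\neq0$, so this covers the Gaussian fields of Theorem~\ref{th:2}. The function $\sigma$ is continuous, hence $\sigma\asymp\tau_0^H$ by (H2). Put $Y_h=\Delta_hX/\sigma(h)$. For a fixed ball $U$, we write $\|\cdot\|_{p,U}$ for the norm of $L^p(U,dx/|U|)$.

The correlations of $Y_h$ need not decay in every direction, as Example~\ref{ex:sum} shows. Scaling alone, however, makes them small on average.

\begin{lemma}\label{l:weak}
There is $\eta>0$ such that, for every ball $U$, every real $g\in L^2(U)$ and $0<\tau_0(h)\le1$,
\[
\EE\Big(\int_UgY_h\Big)^2\le C_U\,\tau_0(h)^\eta\,\|g\|_{L^2(U)}^2 .
\]
\end{lemma}

\begin{proof}
By the spectral representation of fields with stationary increments~\cite{Yag},
\[
\sigma^2(x)=\langle Ax,x\rangle+\int|e^{i\langle x,\xi\rangle}-1|^2\mu(d\xi)
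\]
for a unique nonnegative symmetric matrix $A$ and a unique symmetric measure $\mu$ on $\R^d\setminus\{0\}$ that integrates $\chi(\xi)=\min(1,|\xi|^2)$. Fix $\lambda\in(H,\lambda_{\min}(E_0))$. At infinity $\sigma^2(x)=O(|x|^{2H/\lambda})$, so $A=0$. Uniqueness and (H2) give
\begin{equation}\label{e:mu}
\int F(r^{E_0^*}\xi)\,\mu(d\xi)=r^{2H}\int F\,d\mu\qquad(r>0,\ F\ge0).
\end{equation}
Let $r=\tau_0(h)$ and $\mu_r(d\xi)=\chi(r^{E_0^*}\xi)\mu(d\xi)$. This measure has total mass $Cr^{2H}$. We bound $\mu_r(B(\xi,1))$ in two ways.

First, on $B(\xi,1)$ we have $\chi(r^{E_0^*}\zeta)\le Cr^{2\lambda}(1+|\xi|)^2\chi(\zeta)$ by~\eqref{e:norm}. Hence
\[
\mu_r(B(\xi,1))\le Cr^{2\lambda}(1+|\xi|)^2 .
\]

Second, let $G_t=e^{tE_0^*}$ for $0\le t\le1$. By~\eqref{e:mu}, every Borel set $B$ satisfies
\[
\mu_r(G_tB)=e^{-2Ht}\int_B\chi(G_tr^{E_0^*}\zeta)\,\mu(d\zeta)\ge c\,\mu_r(B).
\]
The matrices $(G_t-I)/t$, extended by $E_0^*$ at $t=0$, are invertible and continuous on $[0,1]$. So $|G_t\xi-G_{t'}\xi|\ge c|t-t'||\xi|$. Since $G_tB(\xi,1)\subset B(G_t\xi,C)$, we can find at least $c|\xi|$ pairwise disjoint sets of the form $G_tB(\xi,1)$. Comparing with the total mass gives
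\[
\mu_r(B(\xi,1))\le Cr^{2H}/|\xi| .
\]

Put $\eta=2(\lambda-H)/3$. Using the first bound for $|\xi|\le r^{-\eta}$ and the second otherwise, we get
\begin{equation}\label{e:ball}
\sup_\xi\mu_r(B(\xi,1))\le Cr^{2H+\eta}.
\end{equation}

Extend $g$ by zero outside $U$. Since $|e^{i\langle h,\xi\rangle}-1|^2\le C\chi(r^{E_0^*}\xi)$,
\[
\EE\Big(\int g\,\Delta_hX\Big)^2=\int|\widehat g(\xi)|^2|e^{i\langle h,\xi\rangle}-1|^2\mu(d\xi)\le C\int|\widehat g|^2d\mu_r .
\]
Multiplying $g$ by a cutoff equal to $1$ on $U$ shows that $\widehat g=\widehat g*\Phi$, for a Schwartz function $\Phi$ depending only on $U$. So $|\widehat g|^2\le\|\Phi\|_1\,|\widehat g|^2*|\Phi|$. By~\eqref{e:ball}, $\int|\Phi(\xi-\zeta)|\mu_r(d\xi)\le C_Ur^{2H+\eta}$ uniformly in $\zeta$. Fubini's and Plancherel's theorems give $\int|\widehat g|^2d\mu_r\le C_Ur^{2H+\eta}\|g\|_2^2$. It remains to divide by $\sigma^2(h)\asymp r^{2H}$.
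\end{proof}

We now apply Gaussian concentration to $L^p$ norms of increments, an idea used for processes on the line in~\cite{MR,HV}. Letting $p$ grow like $|\log\tau_0(h)|$ gives the lower bound for $p=\infty$ as well.

\begin{proposition}\label{p:gauss}
Almost surely, for every ball $U$ and every $p\in(0,\infty]$,
\[
\|\Delta_hX\|_{L^p(U)}\asymp\tau_0(h)^H|\log\tau_0(h)|^{\delta_p}\qquad\text{for all sufficiently small }h\ne0 .
\]
\end{proposition}

\begin{proof}
It suffices to treat one ball $U$, and then to use balls with rational centre and radius. Let $\Gamma_n=\{2^{-n-1}\le\tau_0\le2^{-n}\}$.

\emph{Step 1: one increment.} Let $2\le p<\infty$ and $h\in\Gamma_n$. The concentration inequality for Gaussian vectors~\cite[Theorem 7.1]{Led} states that
\begin{equation}\label{e:conc}
\PP\big(\big|\,\|Y_h\|_{p,U}-\EE\|Y_h\|_{p,U}\big|>t\big)\le2e^{-t^2/(2\varsigma^2)},
\end{equation}
where $\varsigma^2$ is the supremum of the variances of $\ell(Y_h)$ over the linear forms $\ell$ of norm one. By duality, $\varsigma$ is also the supremum of $\|F_Z\|_{p,U}$ over random variables $Z$ with $\EE Z^2\le1$, where $F_Z(x)=\EE[ZY_h(x)]$. We have $|F_Z|\le1$, and Lemma~\ref{l:weak} gives $\|F_Z\|_{2,U}^2\le C2^{-n\eta}$. Hence $\varsigma^p\le C2^{-n\eta}$. For $n$ large, independently of $p$, this gives
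\[
\varsigma^2\le2^{-\eta n/p}.
\]

Let $\theta_p\asymp\sqrt p$ be the $L^p$ norm of a standard normal variable, so that $\EE\|Y_h\|_{p,U}^p=\theta_p^p$. Integrating~\eqref{e:conc} and using the triangle inequality in $L^p(\PP)$ gives $|\EE\|Y_h\|_{p,U}-\theta_p|\le C_0\varsigma\sqrt p$, with $C_0$ absolute. This is at most $\theta_p/4$ once $\varsigma$ is below an absolute constant. In that case~\eqref{e:conc} yields, with $c_0>0$ absolute,
\[
\PP\big(\|Y_h\|_{p,U}\notin[\theta_p/2,2\theta_p]\big)\le2\exp\big(-c_0\,p\,2^{\eta n/p}\big).
\]
Now $2^{\eta y}/y\to\infty$ as $y=n/p\to\infty$. So for every $A>0$ there is $\varepsilon>0$ such that, for large $n$,
\begin{equation}\label{e:dev}
\PP\big(\|Y_h\|_{p,U}\notin[\theta_p/2,2\theta_p]\big)\le2e^{-An}\qquad(h\in\Gamma_n,\ 2\le p\le\varepsilon n).
\end{equation}
Also $\PP(|Y_h(x)|>\sqrt{2An})\le2e^{-An}$ for every $x$.

\emph{Step 2: all increments.} Since $\sigma(h)\le C|h|^{H/\Lambda}$ near $0$, Kolmogorov's criterion shows that $X$ is almost surely locally $\delta$--H\"older, for a nonrandom $\delta>0$. Fix $M>H/\delta$. Take $2^{-Mn}$--nets of $\Gamma_n$ and of $U$, each with $O(2^{Mdn})$ points, and choose $A>2Md\log2$.

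By the Borel--Cantelli lemma, almost surely for large $n$, neither of the last two events of Step 1 occurs for $h,x$ in the nets and integers $p\in[2,\varepsilon n]$. Moving $h$ and $x$ to nearest points of the nets changes $\Delta_hX(x)$ by $O(2^{-M\delta n})=o(2^{-nH})$, uniformly. So for large $n$, all $h\in\Gamma_n$ and all integers $p\in[2,\varepsilon n]$,
\[
c\sqrt p\,2^{-nH}\le\|\Delta_hX\|_{p,U}\le C\sqrt p\,2^{-nH},\qquad\|\Delta_hX\|_{\infty,U}\le C\sqrt n\,2^{-nH},
\]
where $c,C$ do not depend on $n,h,p$.

The norms $\|\cdot\|_{p,U}$ increase with $p$. This settles $2\le p<\infty$, and the choice $p=\lfloor\varepsilon n\rfloor$ gives the lower bound for $p=\infty$. For $p<2$ the upper bound follows by monotonicity. The lower bound follows from $\|f\|_{2,U}\le\|f\|_{p,U}^{u}\|f\|_{4,U}^{1-u}$, where $1/2=u/p+(1-u)/4$.
\end{proof}

By Proposition~\ref{p:gauss}, \eqref{e:loc} and Lemma~\ref{l:omega}, almost surely for all $E$, $p$ and $\varphi\ne0$,
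\[
\Omega_j(\varphi X,p)\asymp\omega_j^H|\log\omega_j|^{\delta_p}\asymp2^{-jH\gamma}j^{H\kappa+\delta_p}(\log j)^{H\nu}\qquad(j\to\infty).
\]
The right side is the same for $p$ and for $\max(p,1)$. The two parts of Lemma~\ref{l:diff} therefore give~\eqref{e:crit} at $s=H\gamma$. This completes the proof of Theorem~\ref{th:2}.\qed

\begin{remark}\label{r:H3}
Proposition~\ref{p:gauss} used only (H1), (H2) and the positivity of $\sigma$. It shows that the infimum of $\tau_0(h)$ over the periods $h$ of $X$ lies almost surely in $(0,\infty]$. By (H2), its law is invariant under multiplication by any $r>0$, so it is almost surely infinite. This proves (H3) in Example~\ref{ex:gauss}.
\end{remark}

\subsection{Proof of Corollary~\ref{c:1}}

By Lemma~\ref{l:gamma}, $\gamma\le1$. By Theorem~\ref{th:2}, property (i) is then equivalent to
\begin{equation}\label{e:opt}
\gamma=1\quad\text{and}\quad\kappa=0 .
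\end{equation}
In the Gaussian case so is $X\in B^H_{p,\infty,loc}(E)$, because $\kappa=0$ implies $\nu=0$.

By Lemma~\ref{l:gamma}, $\gamma=1$ means that $V_t(E)=V_t(E_0)=:V_t$ for all $t$. The critical pairs are then all the pairs $(a,a)$, and $L(P_a^0P_a)=P_a^0(N_0-N)P_a$. Put $V_{a-}=\bigcup_{u<a}V_u$. Both $N$ and $N_0$ preserve $V_a$ and $V_{a-}$. Moreover $V_a=V_{a-}\oplus\Ran P_a$, and the kernel of $P_a^0$ in $V_a$ is $V_{a-}$. So $k_a=0$ if and only if $(N-N_0)V_a\subset V_{a-}$. Hence~\eqref{e:opt} is equivalent to (ii).

Assume~\eqref{e:opt}. By~\eqref{e:M}, the matrices $M_t=e^{tE_0}e^{-tE}$, $t\ge0$, are bounded. Their determinant is $1$, so their inverses are bounded too. For $\tau_{E_0^*}(\Theta)=1$ and $t\ge0$ we get
\[
\tau_{E^*}(e^{tE_0^*}\Theta)=e^t\tau_{E^*}(M_t^*\Theta)\asymp e^t .
\]
Thus $\tau_{E^*}\asymp\tau_{E_0^*}$ outside a neighbourhood of $0$. Let $(\psi_k^0)$ be the functions of Section~\ref{s:besov} for $E_0$. It follows that $\psi_j*f=\sum_{|k-j|\le C}\psi_j*\psi_k^0*f$, and that the spectra of the functions $\psi^0_k*f$ in this sum lie in $\{\tau_{E^*}\le C'2^j\}$. After a dilation by $2^{-jE}$, the last inequality in~\eqref{e:band} gives
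\[
\|\psi_j*f\|_p\le C\sum_{|k-j|\le C}\|\psi^0_k*f\|_p\qquad(0<p\le\infty).
\]
The same holds with $E$ and $E_0$ exchanged, which proves (iii).

Finally (iii) implies (i), because $E_0$ itself satisfies~\eqref{e:opt}.\qed

\end{document}
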